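# A sharp threshold for second order optimality conditions in random multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $\ell$ objectives of $n$ variables at a point where the gradients are independent Gaussian vectors of an $r$-dimensional subspace and the Hessians are independent Gaussian symmetric matrices. When $r/n\to\rho\in(0,1)$, or $r=0$, local optimality has a sharp threshold $\ell\sim\alpha_*(\rho)n$, and we obtain a variational formula for $\alpha_*(\rho)$. With probability tending to one, the second order sufficient criterion holds above the threshold, while below it all the objectives decrease along a parabola. In contrast, a certificate with one multiplier for all directions has the threshold $\ell\sim(n-r)^2/2$. The case $r=0$ gives the solvability threshold of Gaussian systems of homogeneous quadratic inequalities.

**Keywords** Sufficient optimality criteria · Multipliers rules · Random quadratic inequalities · Sharp thresholds

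**Mathematics Subject Classification** 90C29 · 90C46 · 60D05 · 82B44

## 1 Introduction

This paper determines how many objectives it takes for second order conditions to certify a solution of the multiobjective program

$$\min\nolimits_{\mathbb R^\ell_+} f(x),\qquad x\in\mathbb R^n, \tag{1}$$

when $n$ is large and the derivatives at the given point $\bar x$ are Gaussian. The map $f=(f_1,\dots,f_\ell)$ is twice continuously differentiable. We call $\bar x$ a *local vector minimum point* if no nearby $x$ satisfies $f(x)\le f(\bar x)$ componentwise with $f(x)\ne f(\bar x)$.

Set $a_k:=\nabla f_k(\bar x)$ and $Q_k:=\nabla^2f_k(\bar x)$, and call $d$ a *descent direction* if $a_k\cdot d\le0$ for all $k$. By Theorem 4 of Bigi (2006), $\bar x$ is a local vector minimum point if

$$\max_{k:\ a_k\cdot d=0}\,[a_k\cdot w+Q_k(d,d)]>0 \tag{2}$$

for every nonzero descent direction $d$ and every $w$. The weak inequality is necessary (Bigi and Castellani 2000). By a theorem of the alternative, the criterion amounts to the existence, for each such $d$, of $\theta\in\mathbb R^\ell_+$ with

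$$\sum_k\theta_ka_k=0,\qquad \sum_k\theta_kQ_k(d,d)>0 \tag{3}$$

(see Ben-Tal 1980; Wang 1991). We say that the *single multiplier rule* holds if the same $\theta$ serves for all $d$. The following elementary example shows that this is more demanding.

*Example 1* Let $f_1=x_1^2-x_2^2$, $f_2=2x_1x_2$, $f_3=-f_1-f_2$ and $\bar x=0$. The objectives add up to zero and vanish together only at the origin, so (2) holds. All the Hessians have zero trace, so no combination of them is positive definite.

Examples do not tell how often (2) holds, nor how much is gained by letting $\theta$ depend on $d$. We answer both questions asymptotically in the following model.

**(G)** $\mathbb R^n=U_1\oplus U_2$ is a fixed orthogonal decomposition with $\dim U_2=r<n$. Each $a_k$ is a standard Gaussian vector of $U_2$, and $Q_k=(G_k+G_k^T)/2$, where $G_k$ has independent standard Gaussian entries. All these objects are independent. Terms of higher order are arbitrary.

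The point $\bar x$ is degenerate by design, since for $r=n$ the gradients alone would decide optimality almost surely. The first order behaviour is classical. By Wendel (1962), the $a_k$ lie in an open half-space of $U_2$ with probability $2^{1-\ell}\sum_{j<r}\binom{\ell-1}{j}$, so first order improvements disappear at $\ell\sim2r$. Beyond that value, optimality depends on the nonconvex system $a_k\cdot w+Q_k(d,d)\le0$ with $d\in U_1$. Theorem 1 gives its exact threshold. To our knowledge, even the existence of the threshold constant was not known, including when $r=0$.

The closest earlier results belong to probability and statistical mechanics. Random polynomial *equations* are treated by Subag (2023) and Montanari and Subag (2023). Random *linear* inequalities on a sphere form the perceptron model of Gardner (1988), solved in the convex regime by Shcherbina and Tirozzi (2003). For its nonconvex regime, formulas of the type proved here were predicted by Györgyi and Reimann (2000) and Franz et al. (2017). The linear case enters this paper only for comparison, and no priority is claimed for it.

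Our upper estimate adapts the contact point argument of Mourrat (2021); see also Chen et al. (2026) for matching bounds in nonconvex Ising models. Our lower estimate follows the cavity scheme of Aizenman et al. (2003), with a slicing argument in place of the usual expansion. Both rely on the structure theory in Panchenko (2013). These estimates yield only approximate solutions of the system. We make them exact by a second order penalty argument, related to those of Arutyunov (2000).

Section 2 states the main result and Sections 3 and 4 prove it. The last section deals with the single multiplier rule.

## 2 Threshold for the sufficient optimality criterion

Throughout, either $r/n\to\rho\in(0,1)$, or $r=0$ and $\rho=0$. Set $n_1=n-r$, $n_2=r$, $\rho_1=1-\rho$ and $\rho_2=\rho$. A parameter $\tau$ ranges over $[0,1]$. When $r=0$, we take $\tau=0$ and omit everything that refers to $U_2$. "With high probability" means with probability tending to one as $n\to\infty$, and $z$ denotes a standard Gaussian variable.

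A *path* is a nondecreasing right-continuous function $p:[0,1)\to[0,1]$. Paths form a compact subset of $L^1$. A *step path* has a constant value $p_j$ on each interval $[\zeta_j,\zeta_{j+1})$ of a partition $0=\zeta_0<\dots<\zeta_{m+1}=1$. Given a step path and a function $u$, set $p_{m+1}=1$, $u_{m+1}=u$ and

$$u_{j-1}(s)=\frac1{\zeta_j}\log\mathbb E\exp\big(\zeta_ju_j(s+\sqrt{p_j-p_{j-1}}\,z)\big),\qquad V_u(p)=\mathbb E\,u_0(\sqrt{p_0}\,z). \tag{4}$$

For any path and any $\varepsilon\ge0$, set

$$D_p(s)=\int_0^1(1-\max\{s,p(\zeta)\})\,d\zeta,\qquad S_\varepsilon(p)=\frac12\int_0^1\Big(\frac1{\varepsilon+D_p(s)}-\frac1{\varepsilon+1-s}\Big)ds .$$

The functional $S:=S_0$ is the entropy of Crisanti and Sommers (1992). Since $D_p(s)\le1-s$, the continuous functionals $S_\varepsilon$, $\varepsilon>0$, are nonnegative and increase to $S$ as $\varepsilon\downarrow0$. For a step path with $p_m<1$, writing $D_j=D_p(p_j)$, we have

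$$2S(p)=\frac{p_0}{D_0}+\sum_{j=1}^m\frac1{\zeta_j}\log\frac{D_{j-1}}{D_j}+\log D_m. \tag{5}$$

Finally, let $\varphi(s)=s_+^3/(1+s_+^3)$ and, for $\beta>1$,

$$A_\beta(\rho)=\sup_\tau\ \inf_{q_1,q_2}\ \frac{\rho_1S(q_1)+\rho_2S(q_2)+2\log\beta}{-V_{-\beta\varphi}\big((1-\tau)q_1^2+\tau q_2\big)}, \tag{6}$$

where $q_1,q_2$ range over step paths with values less than one.

**Theorem 1** *The limit $\alpha_*(\rho)=\lim_{\beta\to\infty}A_\beta(\rho)$ exists. It satisfies $2\le\alpha_*(\rho)\le4-2\rho$ and $\alpha_*(0)<3.39$. Assume (G) and $\ell/n\to\alpha\in(0,\infty)$.*

*(i) If $\alpha>\alpha_*(\rho)$, then with high probability (2) holds for all nonzero descent directions $d$ and all $w$. Hence $\bar x$ is a local vector minimum point of (1).*

*(ii) If $\alpha<\alpha_*(\rho)$, then with high probability there are $d,w$ such that $f_k(\bar x+td+2^{-1}t^2w)<f_k(\bar x)$ for all $k$ and all small $t>0$.*

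We do not have a closed form for $\alpha_*(\rho)$, and nothing is claimed for $\alpha=\alpha_*(\rho)$.

Let $\Sigma$ be the product of the unit spheres of $U_1$ and $U_2$, with uniform probability measure $d\sigma$. For $\sigma=(\sigma_1,\sigma_2)\in\Sigma$, put

$$H_k(\sigma)=\sqrt{1-\tau}\,Q_k(\sigma_1,\sigma_1)+\sqrt\tau\,a_k\cdot\sigma_2,\qquad M=\min_{\tau,\sigma}\max_kH_k(\sigma).$$

**Lemma 1** *The conclusion of (i) holds if $M>0$, and that of (ii) holds if $M<0$.*

*Proof* Let $M>0$. If $r>0$, the choice $\tau=1$ shows that the descent directions form exactly $U_1$; this is trivial if $r=0$. For nonzero $d\in U_1$ and any $w$, the vector $(a_k\cdot w+Q_k(d,d))_k$ is a positive multiple of $(H_k(\sigma))_k$ for some $\tau$ and $\sigma$. Thus (2) holds.

If all $H_k(\sigma)$ are negative, take $d=(1-\tau)^{1/4}\sigma_1$ and $w=\sqrt\tau\,\sigma_2$. The increment of $f_k$ along the parabola is $2^{-1}t^2H_k(\sigma)+o(t^2)$. □

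Call $u$ *admissible* if it is of class $C^2$ and $u,u',u''$ are bounded. The function $-\beta\varphi$ is admissible. Write $p\succeq p'$ if $\int_\zeta^1p\ge\int_\zeta^1p'$ for all $\zeta$.

**Lemma 2** *If $u$ is admissible, $V_u$ extends continuously to all paths, and $p\succeq p'$ implies $V_u(p)\le V_u(p')$. Moreover, for $\varepsilon>0$ and*

$$u^\varepsilon(s)=-\frac{s^2}{2\varepsilon}+\frac12\log\Big(1+\frac1\varepsilon\Big)$$

*we have $V_{u^\varepsilon}=-S_\varepsilon$ on step paths.*

*Proof* Let $X_0=\sqrt{p_0}\,z$. Given $X_{j-1}$, let $X_j$ have the Gaussian law with mean $X_{j-1}$ and variance $p_j-p_{j-1}$, weighted by $\exp\zeta_j(u_j(X_j)-u_{j-1}(X_{j-1}))$. Differentiating (4) shows that $u_j'(X_j)$ is a martingale. Hence $c_j=\mathbb E\,u_j'(X_j)^2$ is nondecreasing and at most $\|u'\|_\infty^2$.

A second differentiation gives
$$\mathbb Eu_j''(X_j)+\zeta_{j+1}c_j=\mathbb Eu''_{j+1}(X_{j+1})+\zeta_{j+1}c_{j+1}.$$
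The derivative of $V_u$ with respect to the $j$-th variance is $\frac12(\mathbb Eu_j''(X_j)+\zeta_jc_j)$. Therefore

$$\partial V_u/\partial p_j=-\tfrac12(\zeta_{j+1}-\zeta_j)c_j .$$

Integrate along the segment between two step paths on a common partition. This gives Lipschitz continuity in $L^1$ and, after summation by parts, monotonicity. Averaging over the intervals of a partition preserves $\succeq$, so monotonicity extends to all paths.

For $u^\varepsilon$, the $j$-th step of (4) turns $-s^2/(2B)$ into
$$-\frac{s^2}{2B'}-\frac1{2\zeta_j}\log\frac{B'}B,\qquad B'=B+\zeta_j(p_j-p_{j-1}).$$
Since $D_p$ is constant on $[0,p_0]$ and has slope $-\zeta_j$ on $[p_{j-1},p_j]$, the last claim follows by summation. □

## 3 Asymptotics of penalized volumes

For $\sigma,\sigma'\in\Sigma$ and $\nu\in\{1,2\}$, define the kernels

$$R_1=\sigma_1\cdot\sigma_1',\qquad R_2=\sigma_2\cdot\sigma_2',\qquad R_0=(1-\tau)R_1^\nu+\tau R_2 .$$

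The $H_k$ are independent centred Gaussian fields with covariance $R_0$ for $\nu=2$. The case $\nu=1$ is obtained by replacing $Q_k(\sigma_1,\sigma_1)$ with a standard Gaussian linear form in $\sigma_1$.

**Theorem 2** *Fix $\tau$, $\nu$ and an admissible $u$, and let $Z=\int_\Sigma\exp\sum_{k\le\ell}u(H_k(\sigma))\,d\sigma$. If $\ell/n\to\alpha\in(0,\infty)$, then $n^{-1}\log Z$ converges in mean to*

$$P=\inf_{q_1,q_2}\big[\rho_1S(q_1)+\rho_2S(q_2)+\alpha V_u\big((1-\tau)q_1^\nu+\tau q_2\big)\big]. \tag{7}$$

The infimum is the same over all paths and over step paths with values less than one. Indeed, $V_u$ is continuous, and approximating a path from below does not increase $S$.

Adding or resampling one field $H_k$ changes $\log Z$ by at most $2\|u\|_\infty$. The Efron–Stein inequality gives $\operatorname{Var}\log Z=O(n)$, so it is enough to study $\mathbb E\log Z$. We may also replace $\ell$ with a Poisson variable of mean $\alpha n$; the variance remains $O(n)$.

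### 3.1 Cascades and perturbations

We use three known facts from Panchenko (2013; Sect. 2.3 and Theorems 1.7, 2.13, 2.14, 2.16, 2.17 and 4.4). A partition $(\zeta_j)$ determines random probability weights $v_\gamma$, the *Ruelle cascade*, on the leaves $\gamma\in\mathbb N^m$ of a rooted tree. Let $\gamma\wedge\gamma'$ be the depth of the last common ancestor of two leaves.

Attach independent random variables to the vertices, identically distributed at each depth and independent of the weights. Let $X_\gamma$ be a fixed function of the variables on the branch leading to $\gamma$, with $\mathbb Ee^{|X_\gamma|}<\infty$.

**(C1)** $\mathbb E\log\sum_\gamma v_\gamma e^{X_\gamma}$ is computed by applying $\zeta_j^{-1}\log\mathbb E\exp(\zeta_j\,\cdot)$ at depth $j$, for $j=m,\dots,1$, and then averaging at the root. Given the root variable, the variance of $\log\sum_\gamma v_\gamma e^{X_\gamma}$ is bounded in terms of the partition alone. Indeed, up to a constant, this variable is the difference of two copies, not necessarily independent, of the logarithm of the total mass of the unnormalized cascade.

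**(C2)** If two leaves are drawn independently with weights proportional to $v_\gamma e^{X_\gamma}$, the averaged probability of $\{\gamma\wedge\gamma'\ge j\}$ is $1-\zeta_j$.

**(C3)** Let $(R^{ab})_{a,b\ge1}$ be a random positive semidefinite array with unit diagonal, whose law is invariant under permutations of the indexes. Suppose that it satisfies the Ghirlanda–Guerra identities

$$a\,\mathbb E[\psi\,(R^{1,a+1})^j]=\mathbb E\psi\;\mathbb E(R^{12})^j+\sum_{b=2}^a\mathbb E[\psi\,(R^{1b})^j]$$

for all $a\ge2$, $j\ge1$ and continuous functions $\psi$ of the leading $a\times a$ block. Then $R^{12}\ge0$ almost surely, so its quantile function is a path $\pi$. The law of the off-diagonal entries is the limit of the law of $(p_{\gamma^a\wedge\gamma^b})_{a\ne b}$ as step paths $p$ tend to $\pi$, the leaves being sampled from the corresponding cascade.

The identities are enforced by a standard perturbation. List the kernels $R_0,R_1,R_2,R_0^2,R_1^2,R_2^2,\dots$ and let $g_1,g_2,\dots$ be independent centred Gaussian fields with these covariances. For a large parameter $T$, put $W_j=T^{2/5}2^{-j}g_j$. Given a random finite measure $\mu$ on $\Sigma$, independent of the $g_j$, set

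$$Z(\xi)=\int\exp\Big(\sum_j\xi_jW_j\Big)d\mu,\qquad F(\xi)=\mathbb E\log Z(\xi),\qquad\xi\in[0,3]^{\mathbb N}.$$

Brackets $\langle\cdot\rangle$ denote averages over independent samples from the normalized measure in this integral. The function $F$ is convex. Gaussian integration by parts gives

$$|\partial F/\partial\xi_j|\le6\cdot4^{-j}T^{4/5}, \tag{8}$$

so the perturbation changes $F$ by $O(T^{4/5})$. With $e_j$ the $j$-th coordinate vector, let

$$\Delta_j(\xi)=F(\xi+T^{-1/4}e_j)+F(\xi-T^{-1/4}e_j)-2F(\xi)\ge0 .$$

**Lemma 3** *Consider a sequence of such systems with $T\to\infty$ and $\operatorname{Var}\log Z(\cdot)=O(T)$ uniformly. Let $\xi=\xi(T)\in[1,2]^{\mathbb N}$ be such that, for each $j$, eventually $\Delta_j(\xi)\le\sqrt T$.*

*Then, along a subsequence, the law of $(R_0,R_1,R_2)$ under $\mathbb E\langle\cdot\rangle$ converges to a law on $[0,1]^3$. Let $\pi_0,\pi_1,\pi_2$ be the quantile functions of its marginals. For an independent centred Gaussian field $Y$ with covariance $R_i$,*

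$$\mathbb E\log\langle e^{u(Y)}\rangle\to V_u(\pi_i),\qquad\mathbb E\log\langle e^{u^\varepsilon(Y)}\rangle\to-S_\varepsilon(\pi_i)\quad(\varepsilon>0).$$

*Proof* Put $\eta=T^{-1/4}$ and $W=W_j-\mathbb E\langle W_j\rangle$. Jensen's inequality gives

$$\eta\langle|W|\rangle\le\log2+|\log\langle e^{\eta W}\rangle|+|\log\langle e^{-\eta W}\rangle| .$$

The variables $\log\langle e^{\pm\eta W}\rangle$ have variance $O(T)$. Their means are nonnegative and add up to $\Delta_j(\xi)$. Hence $\mathbb E\langle|W|\rangle=O(T^{3/4})$.

By Gaussian integration by parts, $\mathbb E\langle\psi\,W(\sigma^1)\rangle$ equals $\xi_j4^{-j}T^{4/5}$ times the difference between the two sides of the identity in (C3) associated with the $j$-th kernel. That difference therefore tends to zero. Passing to a subsequence, the three arrays of sampled kernel values converge jointly, and (C3) applies to each limit.

Let $v$ be $u$ or $u^\varepsilon$. Each moment of the bounded variable $\langle e^{v(Y)}\rangle$ is the mean of a continuous function of finitely many off-diagonal entries of the array. The same function gives the corresponding moment of
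$$\sum_\gamma v_\gamma\,\mathbb E_z\exp v(Y_\gamma+\sqrt{1-p_m}\,z),$$
where $(Y_\gamma)$ is centred Gaussian with covariance $p_{\gamma\wedge\gamma'}$. By (C1), the mean logarithm of this sum is $V_v(p)$. By (C3), the two variables have the same limit law as $T\to\infty$ and $p\to\pi_i$.

Their logarithms are bounded in $L^2$, because $\langle v(Y)\rangle\le\log\langle e^{v(Y)}\rangle\le\sup v$, and likewise for the cascade. Thus the mean logarithms have the same limit, which Lemma 2 identifies. □

### 3.2 The lower estimate

Take $d\mu=\exp\sum_{k\le\ell}u(H_k)\,d\sigma$, with $n_1,n_2,\ell$ of order $T$. Let $\nabla_iF$ be $F$ minus its value with $n_i-1$ in place of $n_i$. Let $\nabla_0F$ be the increment of $F$ when $\ell$ is replaced by $\ell+1$, so that

$$\nabla_0F=\mathbb E\log\langle e^{u(H_{\ell+1})}\rangle. \tag{9}$$

The next lemma expresses the fact that removing a dimension amounts to imposing a random linear equation.

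**Lemma 4** *Let $i\in\{1,2\}$ and let $g$ be an independent standard Gaussian vector of $U_i$. There is $C$ such that $\nabla_iF\ge-C$ and, for every fixed $\varepsilon>0$,*

$$\nabla_iF\ge-\mathbb E\log\langle e^{u^\varepsilon(g\cdot\sigma_i)}\rangle-C\varepsilon-o(1),$$

*uniformly in $\xi$.*

*Proof* Write $\sigma_i=(\sqrt{1-s^2}\,\hat\sigma_i,s)$, and let $\chi$ be the law of $s$ under $d\sigma$. Then $Z(\xi)=\int Z_s\,d\chi(s)$, where $Z_s$ is the normalized integral over the slice at height $s$. The slice $s=0$ has exactly the law of the system of dimension $n_i-1$.

As functions of $\hat\sigma_i$ and the other component, the kernels $R_0,R_1,R_2$ at heights $s$ and $0$ differ by $O(s^2)$, and they agree on the diagonal. Interpolate between the corresponding Gaussian fields and integrate by parts. Each $H_k$ contributes $O(\|u'\|_\infty^2s^2)$ to the derivative of the mean logarithm, and $W_j$ contributes $O(j4^{-j}T^{4/5}s^2)$. Hence

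$$|\mathbb E\log Z_s-\mathbb E\log Z_0|\le Cn_is^2 .$$

Since $\int n_is^2d\chi=1$, Jensen's inequality gives $\nabla_iF\ge-C$.

Now apply Jensen's inequality to the probability measure proportional to $e^{u^\varepsilon(\sqrt{n_i}s)}d\chi(s)$. Its normalizing constant tends to $\mathbb Ee^{u^\varepsilon(z)}=1$, and the mean of $n_is^2$ under it tends to $\varepsilon/(1+\varepsilon)$. We obtain

$$\mathbb E\log\langle e^{u^\varepsilon(\sqrt{n_i}s)}\rangle\ge-\nabla_iF-C\varepsilon-o(1).$$

By rotation invariance, $s$ can be replaced by $g\cdot\sigma_i/|g|$. It remains to remove the factor $\sqrt{n_i}/|g|$. The function $\lambda\mapsto\log\langle e^{-\lambda(g\cdot\sigma_i)^2}\rangle$ is Lipschitz on $\mathbb R_+$ with constant $\langle(g\cdot\sigma_i)^2\rangle$, which is bounded in $L^2$. As $n_i/|g|^2\to1$ in $L^2$, the removal costs $o(1)$. □

**Proposition 1** *In Theorem 2, $\liminf n^{-1}\mathbb E\log Z\ge P$.*

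*Proof* First consider any sequence with $(n_1,n_2,\ell)/T\to(\rho_1,\rho_2,\alpha)$, and set

$$I(\xi)=\sum_{i=1}^2\frac{n_i-2}{T}\nabla_iF+\alpha\nabla_0F .$$

Let $\xi$ have independent uniform coordinates in $[1,2]$. By (8), the mean of $\sum_j\Delta_j(\xi)$ is $O(T^{-1/2}T^{4/5})$. Outside a set of probability $O(T^{-1/5})$, all the $\Delta_j(\xi)$ are therefore at most $\sqrt T$.

Apply Lemma 3 along any choice of such $\xi$. The integral of a quantile function over $[\zeta,1)$ is the largest integral of the variable against a weight in $[0,1]$ of mean $1-\zeta$. It is thus subadditive in the variable, and so
$$(1-\tau)\pi_1^\nu+\tau\pi_2\succeq\pi_0 .$$
Lemmas 2–4 and (9) now give $\liminf I(\xi)\ge P_\varepsilon-C\varepsilon$, where $P_\varepsilon$ is (7) with $S_\varepsilon$ in place of $S$. Compactness of the set of paths and $S_\varepsilon\uparrow S$ imply $P_\varepsilon\uparrow P$. Since $I$ is bounded below, its average over $\xi$ also has lower limit at least $P$.

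Next let $N_1-2$, $N_2-2$ and $L$ be independent Poisson variables with means $\rho_1T$, $\rho_2T$ and $\alpha T$. Let $\mathcal F(T)$ be the mean of $F$ over $\xi$ and over the sizes $(N_1,N_2,L)$. For a Poisson variable $N$ of mean $cT$,

$$\frac d{dT}\mathbb E\,h(N)=c\,\mathbb E[h(N+1)-h(N)]=\frac1T\,\mathbb E[N(h(N)-h(N-1))].$$

Hence $\mathcal F'(T)=\mathbb EI+O(T^{-1/5})$, the error coming from the amplitude of the perturbation. Sizes at distance more than $T^{2/3}$ from their means contribute $o(1)$, since $|F|\le C(L+T)$. The first part of the proof yields $\liminf\mathcal F'(T)\ge P$, and therefore $\liminf\mathcal F(T)/T\ge P$.

Finally, return to the sizes in Theorem 2 and take $T=(1-\delta)n$ with $\delta$ small. Up to an exponentially small probability, $0\le n_i-N_i\le2\delta n$ and $|\ell-L|\le2\alpha\delta n$. The bounds $\nabla_iF\ge-C$ and (8) give $\mathbb E\log Z\ge\mathcal F(T)-C'\delta n-o(n)$. Let $\delta\downarrow0$. □

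### 3.3 The upper estimate

Fix a partition with $m\ge1$ and its cascade. For $i=1,2$, take $y_i=(y_{i0},\dots,y_{im})\in\mathbb R_+^{m+1}$ and put $|y_i|=\sum_jy_{ij}$. Let $h_i$ equal $y_{i0}+\dots+y_{ij}$ on $[\zeta_j,\zeta_{j+1})$.

Attach independent standard Gaussian vectors of $U_i$ to the vertices, and let $z_{i,\gamma|j}$ be the one at depth $j$ on the branch of $\gamma$. Define

$$L_i(\sigma_i,\gamma)=\sqrt{n_i}\,\sum_{j=0}^m\sqrt{y_{ij}}\;z_{i,\gamma|j}\cdot\sigma_i-\frac{n_i|y_i|}2 .$$

The next estimate uses the usual comparison of spherical and Gaussian integrals (see Talagrand 2006).

**Lemma 5** *For every step path $p$ on this partition with $p_m<1$, uniformly in $y_i$,*

$$\mathbb E\log\sum_\gamma v_\gamma\int e^{L_i}d\sigma_i\le n_iS(p)-\frac{n_i}2\int_0^1h_ip+\frac{|y_i|}2+O(\log n).$$

*Proof* Drop the index $i$ and write $N=n_i$. Set $b_0=1/D_0\ge1$, $b_j=b_{j-1}+\zeta_jy_j$ and $b=b_m$.

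For a vector $Y$, integrate $\exp(Y\cdot x-(b-1)(|x|^2-N)/2)$ against the standard Gaussian measure. The shell $N\le|x|^2\le N+1$ has measure at least $c/\sqrt N$, and spherical means of $e^{Y\cdot x}$ increase with the radius. Restricting the integral to this shell gives

$$\log\int e^{\sqrt NY\cdot\sigma}d\sigma\le\frac N2(b-1-\log b)+\frac{|Y|^2}{2b}+\frac b2+O(\log N).$$

By (C1), the quantity to be estimated is at most $NB/2+b/2+O(\log N)$, where

$$B=b-1-\log b+\frac{y_0}{b_0}+\sum_{j=1}^m\frac1{\zeta_j}\log\frac{b_j}{b_{j-1}}-|y| .$$

We have $D_j=1-\zeta_jp_j-\int_{\zeta_j}^1p$ and $D_j+\zeta_jp_j=D_{j-1}+\zeta_jp_{j-1}$. Consequently

$$|y|-\int_0^1hp=\sum_{j=0}^my_j(D_j+\zeta_jp_j)=y_0D_0+bp_m-b_0p_0+\sum_{j=1}^m\frac{b_jD_j-b_{j-1}D_{j-1}}{\zeta_j}.$$

Together with (5) and $b_0D_0=1$, this gives

$$B+\int_0^1hp-2S(p)=\sum_{j=1}^m\Big(\frac1{\zeta_{j+1}}-\frac1{\zeta_j}\Big)\big(b_jD_j-1-\log(b_jD_j)\big)\le0 .$$

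Since $b\le b_0+|y|$, the claim follows. □

**Proposition 2** *In Theorem 2, $\limsup n^{-1}\mathbb E\log Z\le P$.*

*Proof* Fix step paths $q_1,q_2$ on a common partition and $\delta>0$ with $q_i+\delta<1$. Put $q_0=(1-\tau)q_1^\nu+\tau q_2$ and $T=n$. Let $F(\lambda,y,\xi)$ be the function $F$ of Sect. 3.1 for

$$d\mu=\sum_\gamma v_\gamma\exp\Big(L_1+L_2+\sum_ku(H_k)\Big)d\sigma,$$

where the number of fields $H_k$ is Poisson with mean $\lambda n$. Brackets now average over $\gamma$ as well. For $\lambda\in[0,\alpha]$, $y\ge0$ and $\xi\in[1,2]^{\mathbb N}$, consider

$$\Phi=\frac Fn+\sum_{i=1}^2\frac{n_i}{2n}\int_0^1h_iq_i-\lambda\big(V_u(q_0)+\delta\big)-\sum_j2^{-j}\Big(\xi_j-\frac32\Big)^2 .$$

The recursion in (C1) is additive over the two independent spheres. Lemma 5 with $p=q_i+\delta$, the inequality $\int h_i\ge(1-\zeta_m)|y_i|$ and (8) give, for large $n$,

$$\Phi\le\sum_i\rho_iS(q_i+\delta)+C\lambda-c\,(|y_1|+|y_2|)+o(1) \tag{10}$$

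with $c>0$. Thus $\Phi$ attains its maximum, at a point whose component $y$ is bounded independently of $n$.

We claim that $\lambda=0$ at this point for all large $n$. Suppose instead that $\lambda>0$ along a subsequence.

We first check the hypotheses of Lemma 3. By (8), the last sum in $\Phi$ tends to zero at the maximum, so $\xi_j\to3/2$ for each $j$. Comparison with the points $\xi\pm n^{-1/4}e_j$ then gives $\Delta_j(\xi)\le\sqrt n$ eventually.

For the variance, regard the $H_k$, their number, the $g_j$ and the Gaussian vectors at depth zero as the root variable. The conditional variance of $\log Z(\xi)$ is bounded, by (C1). The conditional mean has variance $O(n)$, by bounded differences in the $H_k$ and their number, and by the Gaussian Poincaré inequality in the remaining variables.

Lemma 3 therefore applies. Since $\partial\Phi/\partial\lambda\ge0$ at the maximum, differentiation of the Poisson mean and (9) give

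$$V_u(\pi_0)\ge V_u(q_0)+\delta. \tag{11}$$

Set $J=\gamma\wedge\gamma'$. Gaussian integration by parts gives
$$\partial F/\partial y_{ij}=-\tfrac12n_i\,\mathbb E\langle R_i\mathbf 1_{J\ge j}\rangle,$$
also as a right derivative at zero. The right derivatives of $\Phi$ in $y$ are nonpositive at the maximum. By (C2), this says that

$$\mathbb E\big\langle(R_i-q_i(\zeta_J))\mathbf 1_{J\ge j}\big\rangle\ge0,\qquad i=1,2,\quad j=0,\dots,m .$$

Taking nonnegative combinations, we may replace $\mathbf 1_{J\ge j}$ by any nonnegative nondecreasing function of $J$. By convexity,

$$R_0-q_0(\zeta_J)\ge(1-\tau)\,\nu\,q_1(\zeta_J)^{\nu-1}\big(R_1-q_1(\zeta_J)\big)+\tau\big(R_2-q_2(\zeta_J)\big).$$

It follows that $\mathbb E\langle R_0\mathbf 1_{J\ge j}\rangle\ge\int_{\zeta_j}^1q_0$. The event $\{J\ge j\}$ has probability $1-\zeta_j$, so in the limit $\int_{\zeta_j}^1\pi_0\ge\int_{\zeta_j}^1q_0$.

The function $\zeta\mapsto\int_\zeta^1\pi_0$ is concave, while $\zeta\mapsto\int_\zeta^1q_0$ is affine between consecutive nodes. Hence $\pi_0\succeq q_0$, and Lemma 2 contradicts (11). The claim is proved.

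By (10), $\max\Phi\le\sum_i\rho_iS(q_i+\delta)+o(1)$. Evaluating $\Phi$ at $\lambda=\alpha$, $y=0$, $\xi_j=3/2$, we get

$$\limsup n^{-1}\mathbb E\log Z\le\sum_i\rho_iS(q_i+\delta)+\alpha\big(V_u(q_0)+\delta\big).$$

Let $\delta\downarrow0$ and take the infimum over $q_1,q_2$. □

Propositions 1 and 2 prove Theorem 2.

## 4 From approximate to exact descent

When $\ell=O(n)$, a union bound over nets of fixed mesh on the unit spheres shows that, with high probability,

$$|(Q_k(v,v'))_{k\le\ell}|\le C\sqrt n\,|v||v'|,\qquad|(a_k\cdot w)_{k\le\ell}|\le C\sqrt n\,|w|\qquad\text{for all }v,v',w. \tag{12}$$

Here and below norms are Euclidean. Write $P_\beta(\alpha,\tau)$ for (7) with $u=-\beta\varphi$, and put $H=(H_k)_{k\le\ell}$.

**Lemma 6** *Let $\ell/n\to\alpha$. The quantity $e_n(\tau)=\min_\sigma n^{-1}\sum_k\varphi(H_k(\sigma))$ converges in probability, uniformly in $\tau$, to a function $e(\alpha,\tau)$. This function is continuous in $\tau$ and nondecreasing in $\alpha$, and*

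$$-\beta e(\alpha,\tau)-\log\beta-C_\alpha\le P_\beta(\alpha,\tau)\le-\beta e(\alpha,\tau)\qquad(\beta>1). \tag{13}$$

*If $e(\alpha,\tau)=0$, then $n^{-1}\mathbb E\min_\sigma|H(\sigma)_+|^2\to0$.*

*Proof* On the event (12), the function $n^{-1}\sum_k\varphi(H_k)$ is Lipschitz in $\sigma$ and $\frac12$-Hölder in $\tau$, with constants independent of $n$. A ball of radius $1/\beta$ in $\Sigma$ has measure at least $(c/\beta)^n$. Therefore
$$-\beta e_n-\log\beta-C_\alpha\le n^{-1}\log Z\le-\beta e_n .$$
Theorem 2, applied for arbitrarily large $\beta$, gives convergence and (13). Equicontinuity gives uniformity in $\tau$. Monotonicity in $\alpha$ follows from $\varphi\ge0$.

For the last claim, let $\langle\cdot\rangle$ refer to the unperturbed integral $Z$. Nonnegativity of relative entropy gives $\beta\sum_k\langle\varphi(H_k)\rangle\le-\log Z$. If $e(\alpha,\tau)=0$, then

$$\limsup_n\mathbb E\langle\varphi(H_1)\rangle\le(\log\beta+C_\alpha)/(\alpha\beta).$$

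The weight $e^{-\beta\varphi(H_1)}$ is nonincreasing in $H_1$, so removing it can only increase the average of $(H_1)_+^4$. Without this weight the measure is independent of $H_1$. Hence $\mathbb E\langle(H_1)_+^4\rangle\le\mathbb Ez^4=3$. For $s>0$, the Cauchy–Schwarz inequality gives

$$\ell^{-1}\mathbb E\min_\sigma|H_+|^2\le\mathbb E\langle(H_1)_+^2\rangle\le s^2+\big(3\,\mathbb E\langle\varphi(H_1)\rangle/\varphi(s)\big)^{1/2}.$$

Let $n\to\infty$, then $\beta\to\infty$, then $s\downarrow0$. □

For $x=(d,w)\in U_1\times U_2$, set $\Psi_k(x)=Q_k(d,d)+a_k\cdot w$. Fix $b\ge0$ and let
$$\Omega=\{(d,w):\ 1/2\le|d|\le2,\ |w|\le b+1\}.$$
The next lemma bounds the number of nearly active inequalities. It also provides a direction of negative curvature when sufficiently few are active.

**Lemma 7** *Let $\ell=O(n)$ and $\eta\in(0,1)$. There are $\delta,c>0$ such that, with high probability, the following statements hold for every $x\in\Omega$.*

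*(a) At most $(1+\eta)n$ indexes satisfy $|\Psi_k(x)|\le\delta$.*

*(b) For every set $A$ of at most $(1-\eta)n$ indexes and every unit $\theta\in\mathbb R^\ell$, there is a unit vector $v=(v_1,v_2)\in U_1\times U_2$ with*

$$|(\nabla\Psi_k(x)\cdot v)_{k\in A}|\le1,\qquad\sum_k\theta_kQ_k(v_1,v_1)\le-c\sqrt n .$$

*Proof* (a) Take a $\delta$-net of $\Omega$ with at most $(C/\delta)^n$ points. Suppose that (12) holds and (a) fails at $x$. At the nearest net point, at least $(1+\eta/2)n$ indexes satisfy $|\Psi_k|\le C_\eta\delta$.

At a fixed point of $\Omega$, the $\Psi_k$ are independent Gaussian variables of variance at least $1/16$. For small $\delta$, the probability that such a net point exists is at most
$$(C/\delta)^n\,2^\ell\,(C'_\eta\delta)^{(1+\eta/2)n},$$
which tends to zero if $\delta$ is small enough.

(b) The gradients do not depend on $w$. Fix $d$, $A$ and $\theta$, and let $U=U_1\cap d^\perp$. The restrictions of the gradients to $U\times U_2$ are independent Gaussian vectors, with covariance $2|d|^2I$ on $U$ and $I$ on $U_2$. They are independent of the restrictions of the forms $Q_k$ to $U$.

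Their common kernel, for $k\in A$, is the image of a uniformly distributed subspace $N_0$, of dimension at least $\eta n-1$, under a block scalar map with condition number at most 3. Let $\Pi$ denote orthogonal projection. The trace of $\Pi_U\Pi_{N_0}$ has mean at least $2c_1n$ for some $c_1>0$. As a function of the rotation defining $N_0$, it is $2\sqrt n$-Lipschitz in the Frobenius norm. By concentration on the rotation group (Ledoux 2001), it is at least $c_1n$ except with probability $e^{-c_2n^2}$.

In that case the compression of $\Pi_U$ to $N_0$ has at least $c_1n/2$ eigenvalues not smaller than $c_1/2$. The common kernel thus contains a subspace of dimension $j\ge c_3n$ on which $|v_1|\ge c_3|v|$. This subspace can be chosen as a function of the gradients.

Given the gradients, the restriction $Q$ of $\sum_k\theta_kQ_k$ to the projection of this subspace on $U$ is a standard Gaussian symmetric matrix of order $j$. Its negative part satisfies $\mathbb E\|Q_-\|_F^2=j(j+1)/4$, and $\|Q_-\|_F$ is 1-Lipschitz. Hence $\|Q_-\|_F>j/4$ except with probability $e^{-c_4n^2}$. Then $Q$ has an eigenvalue below $-\sqrt j/4$.

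For fixed $d,A,\theta$, this gives a unit $v$ in the common kernel with $\sum_k\theta_kQ_k(v_1,v_1)\le-2c\sqrt n$. Take a union bound over all $A$ and over $n^{-1}$-nets for $d$ and $\theta$; there are $e^{O(n\log n)}$ choices. By (12), passing from net points to arbitrary $d,\theta$ changes both quantities in (b) by $O(n^{-1/2})$. □

**Proposition 3** *Let $\nu=2$, and suppose that $e(\alpha',\tau)=0$ for some $\tau<1$. If $\ell/n\to\alpha<\alpha'$, then $M<0$ with high probability.*

*Proof* Generate $\ell'=\lfloor\alpha'n\rfloor$ objectives and put $b=\sqrt{\tau/(1-\tau)}$. By Lemma 6, there is a random point $x_0=(d_0,w_0)$ with $|d_0|=1$, $|w_0|=b$ and $|\Psi(x_0)_+|/\sqrt n\to0$ in probability. Choose $\eta>0$ with $(1+\eta)\alpha/\alpha'<1-3\eta$, and take $\delta,c$ from Lemma 7 for the $\ell'$ objectives.

Now select a uniformly random set $K$ of $\ell$ indexes, independently of everything else. The selected objectives have law (G). By Lemma 7(a), with high probability at most $(1-3\eta)n$ indexes of $K$ satisfy $|\Psi_k(x_0)|\le\delta$.

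For a small fixed $\kappa\in(0,\delta/2)$, put $\Theta(x)=((\Psi_k(x)+\kappa)_+)_{k\in K}$. Let $x$ minimize

$$|\Theta(x)|+\frac c2\sqrt n\,|x-x_0|^2 \tag{14}$$

over $\mathbb R^n$. With high probability the value at $x_0$ is at most $2\kappa\sqrt{\alpha'n}$. Thus $|x-x_0|^2\le C\kappa$, with $C$ independent of $\kappa$, and $x\in\Omega$ if $\kappa$ is small.

Let $A=\{k\in K:\Psi_k(x)\ge-\kappa\}$. Every $k\in A$ satisfies one of

$$|\Psi_k(x_0)|\le\delta,\qquad\Psi_k(x_0)>\delta,\qquad|\Psi_k(x)-\Psi_k(x_0)|\ge\delta/2 .$$

These cases account for at most $(1-3\eta)n$, $o(n)$ and, by (12), $C'\kappa n/\delta^2$ indexes respectively. So $|A|\le(1-\eta)n$ if $\kappa$ is small.

Suppose that $|\Theta(x)|\ge\kappa/2$. Apply Lemma 7(b) to $A$ and to $\theta=\Theta(x)/|\Theta(x)|$, extended by zeros. For small $|t|$,
$$|\Theta(x+tv)|\le|(\Psi_k(x+tv)+\kappa)_{k\in A}|,$$
with equality at $t=0$. Substituting this majorant in (14) gives a smooth function of $t$ with a local minimum at zero. However, its second derivative there is at most

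$$\frac{|(\nabla\Psi_k(x)\cdot v)_{k\in A}|^2}{|\Theta(x)|}+2\sum_k\theta_kQ_k(v_1,v_1)+c\sqrt n\le\frac2\kappa-c\sqrt n,$$

which is negative for large $n$. This contradiction shows that $|\Theta(x)|<\kappa/2$. Hence $\Psi_k(x)<-\kappa/2$ for every $k\in K$, and normalizing $x$ gives $M<0$. □

*Proof of Theorem 1* For $\nu=2$, define
$$\alpha_*=\sup\{\alpha>0:\ \min_\tau e(\alpha,\tau)=0\}.$$

*Lower bound.* For $\nu=1$, the points $(\sqrt{1-\tau}\,\sigma_1,\sqrt\tau\,\sigma_2)$ fill the unit sphere of $\mathbb R^n$. If $\alpha<2$, Wendel's formula shows that the function $e$ of the linear model vanishes at some $\tau$. Since $q_1^2\le q_1$, Lemma 2 shows that $P_\beta$ for $\nu=2$ is at least $P_\beta$ for $\nu=1$. By (13), $e(\alpha,\tau)=0$ for $\nu=2$ as well. Thus $\alpha_*\ge2$.

*The formula.* If $\alpha<\alpha_*$, then (13) gives $P_\beta(\alpha,\tau)\ge-2\log\beta$ for some $\tau$ and all large $\beta$. Therefore $A_\beta\ge\alpha$. If $\alpha>\alpha_*$, it gives $P_\beta(\alpha,\tau)<-2\log\beta$ for all $\tau$ once $\beta$ is large. Therefore $A_\beta\le\alpha$. Hence $A_\beta\to\alpha_*$.

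*Upper bounds.* Fix $c>0$, and put $\varepsilon=\beta^{-1/2}$ and $\zeta=c\varepsilon$. Let $q_2$ equal $0$ on $[0,\zeta)$ and $1-\varepsilon$ on $[\zeta,1)$, and let $q_1=\sqrt{q_2}$. By (5),
$$2\zeta S(q_1)\to\log(1+2c),\qquad2\zeta S(q_2)\to\log(1+c).$$
For every $\tau$, the path in the denominator of (6) is $q_2$. With $z'$ an independent copy of $z$,

$$\zeta V_{-\beta\varphi}(q_2)=\log\mathbb E_z\big(\mathbb E_{z'}e^{-\beta\varphi(\sqrt{1-\varepsilon}\,z+\sqrt\varepsilon\,z')}\big)^\zeta .$$

For $z>s>0$ and large $\beta$, the inner mean is at most $\exp(-(\sqrt{1-\varepsilon}\,z-s)^2/(2\varepsilon))+e^{-\beta\varphi(s)}$. Its $\zeta$-th power is at most one and has upper limit at most $e^{-cz_+^2/2}$. Fatou's lemma and $\zeta\log\beta\to0$ yield

$$\alpha_*\le\frac{(1-\rho)\log(1+2c)+\rho\log(1+c)}{-2\log\big(\frac12+\frac12(1+c)^{-1/2}\big)} .$$

Letting $c\downarrow0$ gives $4-2\rho$. For $\rho=0$, the choice $c=3$ gives $\log7/(2\log(4/3))<3.39$.

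*Statement (i).* If $\alpha>\alpha_*$, Lemma 6 gives $\min_\tau e_n(\tau)>0$ with high probability. This means $M>0$, and Lemma 1 applies.

*Statement (ii).* Choose $\alpha'$ with $\max\{\alpha,2\rho\}<\alpha'<\alpha_*$, and $\tau$ with $e(\alpha',\tau)=0$. If $\tau=1$, inequality (15) below gives
$$\mathbb E\min_\sigma|H(\sigma)_+|\ge\sqrt{\alpha'n/2}-\sqrt r-O(1)$$
for $\lfloor\alpha'n\rfloor$ objectives, contradicting Lemma 6. Hence $\tau<1$, and Proposition 3 and Lemma 1 conclude the proof. □

*Remark 1* Theorem 1 also covers active inequality constraints, provided that objectives and constraints jointly satisfy (G) and $\ell$ counts both. If $M>0$, Lemma 1 of Bigi (2006) gives optimality. If $M<0$, the improving parabola is feasible for small $t$.

## 5 Comparison with the single multiplier rule

The search for one multiplier is a convex problem, so its threshold follows from standard Gaussian geometry (compare Amelunxen et al. 2014). For a compact set $A$ of unit vectors, let $\omega(A)=\mathbb E\max_{a\in A}g\cdot a$, with $g$ standard Gaussian. If $B$ is another such set and $G$ is a standard Gaussian matrix, the inequality of Gordon (1988) states that

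$$\mathbb E\min_{a\in A}\max_{b\in B}\,b\cdot Ga\ge\omega(B)-\omega(A). \tag{15}$$

The variable on the left is 1-Lipschitz in $G$, so its variance is at most one. The unit sphere of $\mathbb R^N$ has $\omega\le\sqrt N$, and the unit vectors of a self-dual cone in $\mathbb R^N$ have $\omega=\sqrt{N/2}+O(1)$.

**Theorem 3** *Assume (G), with $r$ as in Sect. 2, and let $\ell/(n-r)^2\to\lambda\ge0$. With high probability, the single multiplier rule holds if $\lambda>1/2$ and fails if $\lambda<1/2$.*

*Proof* Let $\mathcal S$ be the space of symmetric forms on $U_1$, with the Frobenius product, and let $\mathcal S_+$ be its positive semidefinite cone. The map
$$G\theta=\sum_k\theta_k\,(a_k,Q_k|_{U_1})$$
is a standard Gaussian matrix from $\mathbb R^\ell$ to $U_2\times\mathcal S$. Let $A$ and $B$ be the sets of unit vectors of $\mathbb R^\ell_+$ and $U_2\times\mathcal S_+$. Then $\omega(A)=\sqrt{\ell/2}+O(1)$ and $\omega(B)=(n-r)/2+o(n)$.

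If $\lambda<1/2$, apply (15) to $-G$. With high probability, each $\theta\in A$ admits $b\in B$ with $b\cdot G\theta<0$. Thus $G\theta\notin\{0\}\times\mathcal S_+$. Every vector of $U_1$ is a descent direction, so no $\theta$ satisfies (3) for all of them.

If $\lambda>1/2$, apply (15) to $G^T$. With high probability, no $b\in B$ satisfies $G^Tb\le0$. In particular, the descent directions form exactly $U_1$. Moreover, the convex cone $G\mathbb R^\ell_+-(\{0\}\times\mathcal S_+)$ has trivial polar, so it is the whole space and contains $(0,I)$. This gives $\theta\ge0$ with $\sum_k\theta_ka_k=0$ and $\sum_k\theta_kQ_k$ positive definite on $U_1$. □

The event $M>0$ and the existence of a single multiplier are both preserved when objectives are added. Theorems 1 and 3 therefore show that, for every fixed $\varepsilon>0$ and throughout the range

$$(\alpha_*(\rho)+\varepsilon)\,n\le\ell\le(\tfrac12-\varepsilon)(n-r)^2,$$

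the situation of Example 1 is the typical one under (G). With high probability, criterion (2) certifies the optimality of $\bar x$ and no single multiplier does.
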